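\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xbar}[1]{\overline{X}_{#1}}
\newcommand{\lst}{\leq_{st}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\too}{\to_{\mathcal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iid}{{\rm i.i.d.}}

\begin{document}

\title{A complete calculus for stochastic dominance between\\ linear combinations of risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For \iid\ risks without a finite mean, a more balanced convex combination may be stochastically larger than a less balanced one, and this may happen for some weights and not for others. Suppose that finitely many such relations are known, and that nothing else is assumed about the distribution. We determine all the dominance relations that follow. They are exactly those obtained by rescaling, adding independent summands and using transitivity. Moreover, one nonnegative risk satisfies the given relations and violates every relation between rational weight vectors that cannot be obtained in this way. Such risks exist arbitrarily close, in total variation, to any model of the given relations. It follows that the implication problem is decidable, and we obtain a characterisation of all finite patterns of dominance among sample means. For instance, the sizes $n$ for which doubling a pool of $n$ risks stochastically increases the average loss can form any set closed under addition, and no other set. We also describe the consequences for statistical testing.
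\end{abstract}

\section{Introduction}

Pooling independent losses with a finite mean makes their average less variable, in the sense of the convex order \citep[Section 3.A]{shaked}. Without a finite mean, pooling may instead make the average larger. \citet{ibragimov} showed this for positive stable laws, and \citet{cew} proved that every convex combination of independent and identically distributed (\iid) infinite-mean Pareto variables stochastically dominates a single one. Larger classes with this property were found by \citet{arab}, \citet{muller} and \citet{chenshneer}. \citet{chsz} compared all combinations ordered by majorization, assuming a concave inverted distribution, and \citet{liumao} characterised the L\'evy processes of bounded variation that have these properties at all times.

In general, however, dominance depends on the weights. Write $\xbar{s}$ for the mean of $s$ independent copies of $X$. The St.\ Petersburg lottery satisfies $X\lst\xbar2$ but not $X\lst\xbar3$, and a discrete Pareto variable satisfies $X\lst\xbar{s}$ for all $s$ but not $\xbar3\lst\xbar4$; see \citet{vincent} and \citet[Section 3]{lo}. \citet{lo} proposed to test individual relations on data, and found insurance portfolios for which the outcome changes with the size of the pool. Only finitely many relations can be tested, so it matters what they imply about the others. In their Section~3, these authors derived several distribution-free implications, based on Kronecker products and on splitting weights, and drew part of the network generated by $X\lst\xbar2\lst\xbar3$. This leaves open what the full set of consequences is, and which networks can occur at all.

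The purpose of this paper is to answer both questions. We start from any finite set of relations, each stating that a combination is dominated by a more balanced one. We prove that a further relation follows if and only if one weight vector can be turned into the other by substituting the given relations into it, finitely many times. No condition is imposed on the weights in the conclusion. The substance of the result is the construction of a distribution that satisfies the assumed relations at every threshold and violates the others.

The usual heavy-tail approximation does not suffice for this. If $X$ is nonnegative and rarely nonzero, then $P(\sum_i\theta_iX_i>x)$ is close to $\sum_iP(X>x/\theta_i)$. This additive quantity lies behind the subadditivity and concavity conditions in the works cited above. It cannot distinguish between the relations $\xbar{n}\lst\xbar{2n}$, $n\geq1$, since all of them reduce to $P(X>x)\leq2P(X>2x)$ for every $x>0$. Yet we shall see that the cases $n=3$ and $n=5$ together imply the case $n=8$, and not the case $n=7$. Our distributions make the additive term negligible at many successive scales, so that the comparison is decided by an event on which all the summands are large together.

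Apart from the implications and examples just recalled, the closest work we know concerns convolution powers of two unrelated laws. \citet{aubrun} showed that dominance may hold for some powers and fail for others, and studied large powers; see also \citet{fritz}. In that setting the two laws can be chosen freely. Here all summands are rescaled copies of one law, and each assumption holds at every scale.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the main theorem and specialises it to sample means. Section~\ref{sec:construction} describes the construction, and Section~\ref{sec:testing} discusses testing. The proofs are collected in the Appendix.

\section{Notation and preliminaries}\label{sec:prelim}

We write $X\lst Y$ if $P(X\geq x)\leq P(Y\geq x)$ for every real $x$. This order is preserved by positive scaling, independent sums, mixtures and weak limits, and it is equivalent to the existence of a coupling with $X\leq Y$ \citep[Section 1.A]{shaked}.

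A \emph{weight vector} $\theta$ is a finite list of positive numbers, considered up to permutation. Its number of coordinates is $d(\theta)$, its total weight is $|\theta|=\sum_i\theta_i$, and $\theta\cup\theta'$ denotes concatenation. For a function $f$ and independent copies $X_i$ of $X$, we put
$$
f[\theta]=\sum_if(\theta_i),\qquad S_\theta(X)=\sum_i\theta_iX_i .
$$
We write $b\prec a$ if $b$ is majorized by $a$ once the shorter vector is filled with zeros. Equivalently, $b$ is obtained from $a$ by finitely many transfers, each bringing two coordinates closer while keeping their sum \citep{moa}. In this case $|b|=|a|$ and $d(b)\geq d(a)$. Moreover, $f[b]\geq f[a]$ for every concave $f$ on $[0,\infty)$ with $f(0)=0$, and the inequality is strict if $f$ is strictly concave and $b\neq a$. If $d(b)=d(a)$, the coordinates of $b$ lie between the smallest and the largest coordinate of $a$.

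We shall use one result on infinite-mean risks.

\begin{theorem}[\citet{chsz}, Theorem 1]\label{thm:chen}
Let $X\geq0$ be such that $w\mapsto P(X>1/w)$ is concave on $(0,\infty)$. Then $S_a(X)\lst S_b(X)$ whenever $b\prec a$.
\end{theorem}

The next definition describes our assumptions and the rule of inference.

\begin{definition}
A \emph{system} is a finite set $\RR$ of pairs $(a,b)$ of weight vectors with $|a|=|b|=1$, $b\prec a$ and $b\neq a$.
\begin{enumerate}
\item A random variable $X$ \emph{satisfies} $\RR$ if $S_a(X)\lst S_b(X)$ for all $(a,b)\in\RR$.
\item An \emph{instance} is a pair $(ca,cb)$ with $(a,b)\in\RR$ and $c>0$. A \emph{substitution} replaces a vector $ca\cup\theta$ by $cb\cup\theta$, where $(ca,cb)$ is an instance and $\theta$ may be empty.
\item We write $u\too v$, and call $(u,v)$ \emph{derivable}, if $v$ is obtained from $u$ by a finite number of substitutions, possibly zero.
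\end{enumerate}
\end{definition}

Every relation $\xbar{s}\lst\xbar{t}$ with $s<t$ may be included in a system, and so may every relation $X\lst S_b(X)$ with $|b|=1$ and $d(b)\geq2$. By the closure properties above,
\begin{equation}\label{eq:sound}
X\text{ satisfies }\RR\ \text{ and }\ u\too v\quad\Longrightarrow\quad S_u(X)\lst S_v(X).
\end{equation}
The implications in \citet[Section 3]{lo} are all obtained by substitutions. The constants $1$ and $-1$ satisfy every system, so no relation between vectors with different total weights can be a consequence. We therefore compare vectors of total weight one.

\section{The consequences of a set of dominance relations}\label{sec:main}

Our main result is a converse of \eqref{eq:sound}.

\begin{theorem}\label{thm:main}
Let $\RR$ be a system, let $X_0$ satisfy $\RR$, and let $\delta>0$. Let $\mathcal W$ be a countable set of weight vectors of total weight one. There is a random variable $Z\geq0$, independent of $X_0$, with $P(Z>0)<\delta$, such that $X=X_0+Z$ satisfies $\RR$ and, for all $u,v\in\mathcal W$,
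$$
S_u(X)\lst S_v(X)\quad\Longleftrightarrow\quad u\too v .
$$
\end{theorem}

The set $\mathcal W$ may contain all rational weight vectors of total weight one. By Theorem~\ref{thm:chen}, we may always take $X_0$ to be Pareto with shape parameter one, and then $X$ is positive and has a density.

\begin{corollary}\label{cor:complete}
For a system $\RR$ and weight vectors with $|u|=|v|=1$, the following are equivalent.
\begin{enumerate}
\item $S_u(X)\lst S_v(X)$ for every random variable $X$ satisfying $\RR$.
\item $S_u(X)\lst S_v(X)$ for every positive $X$ that has a density and satisfies $\RR$.
\item $u\too v$.
\end{enumerate}
When all the weights are rational, there is an algorithm that decides whether these statements hold.
\end{corollary}

\begin{remark}
Neither restriction in the definition of a system can simply be removed. The infinitely many relations $X\lst pX_1+(1-p)X_2$, with $p\in(0,1)$ rational, imply the same relations for irrational $p$ by continuity, although substitutions only produce rational weights. As for majorization, if $X\geq0$ is not constant, then $Ee^{-\xbar{s}}=(Ee^{-X/s})^s$ is strictly decreasing in $s$. Hence a relation $\xbar{t}\lst\xbar{s}$ with $t>s$ forces a nonnegative $X$ to be constant, and then all convex combinations coincide.
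\end{remark}

\subsection{The case of sample means}

We identify a pair of integers $(s,t)$, $1\leq s<t$, with the relation $\xbar{s}\lst\xbar{t}$. By the last remark, these are the only possible relations between distinct sample means of a nonconstant nonnegative risk. Derivability now has an arithmetic description.

\begin{theorem}\label{thm:means}
Let $\RR$ be a finite set of such pairs.
\begin{enumerate}
\item The relations in $\RR$ imply $\xbar{s}\lst\xbar{t}$ if and only if there are finitely many pairs $(s_h,t_h)\in\RR$, with repetitions allowed, and numbers $c_h>0$ such that
\begin{equation}\label{eq:dirichlet}
t^z-s^z=\sum_hc_h^{1-z}\,(t_h^z-s_h^z)\qquad\text{for all real }z.
\end{equation}
\item Suppose that all pairs in $\RR$ have entries at most $n$. There is a random variable $X$ with
$$
\{(s,t):\,1\leq s<t\leq n,\ \xbar{s}\lst\xbar{t}\}=\RR
$$
if and only if $\RR$ contains every pair $(s,t)$, $s<t\leq n$, that admits a representation \eqref{eq:dirichlet}. In that case, $X$ may be chosen positive and with a density.
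\end{enumerate}
\end{theorem}

We first complete the network in Figure~1 of \citet{lo}.

\begin{example}
The relations $X\lst\xbar2\lst\xbar3$ imply $\xbar{s}\lst\xbar{t}$ if and only if $t/s=2^i(3/2)^j$ for some integers $i,j\geq0$. Necessity holds because each substitution divides the weights involved by $2$ or by $3/2$. Conversely, if $t/s$ has this form, then $2^j$ divides $2^is$. We may therefore apply the first relation $i$ times to all the coordinates, and then the second one $j$ times. In particular, neither $\xbar3\lst\xbar4$ nor $X\lst\xbar5$ follows.
\end{example}

In this example only the ratio $t/s$ matters. The first part of the next result shows that this is far from true in general.

\begin{corollary}\label{cor:semigroup}\
\begin{enumerate}
\item A set of positive integers equals $\{n:\xbar{n}\lst\xbar{2n}\}$ for some $X$ if and only if it is closed under addition.
\item Every system is satisfied by a positive $X$ such that $X\lst\xbar{p}$ fails for all but finitely many primes $p$.
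\end{enumerate}
\end{corollary}

Thus no finite collection of benchmark relations of the kind considered here guarantees that every pool dominates a single risk.

\section{Constructing a separating distribution}\label{sec:construction}

Throughout this section, $\RR$ is a system, $|u|=|v|=1$, and $(u,v)$ is \emph{not} derivable. Theorem~\ref{thm:main} is obtained by adding independent variables of the following kind, on increasing scales.

\begin{proposition}\label{prop:separate}
For every $\delta>0$ there is $Z\geq0$, with $P(Z>0)<\delta$, that satisfies $\RR$ and for which $S_u(Z)\lst S_v(Z)$ fails.
\end{proposition}

We first solve an easier problem, in which the summands need not be rescaled copies of each other. Suppose that we are given random variables $Y_w(n)$, indexed by a weight $w>0$ and an integer $n\geq0$. For a weight vector $\theta$, throw $m$ balls independently into $d(\theta)$ cells, with probabilities $\theta_i/|\theta|$, and let $N_i$ be the number of balls in cell $i$. We denote by $Y_\theta(m)$ the sum of conditionally independent variables distributed as $Y_{\theta_i}(N_i)$.

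\begin{proposition}\label{prop:balls}
There are positive integers $k,B,g^*$ and random variables $Y_w(n)$, for $w>0$ and $0\leq n\leq k$, with values in $\{0,\ldots,B\}$ and with $Y_w(0)=0$, such that
\begin{enumerate}
\item $Y_{ca}(m)\lst Y_{cb}(m)$ for every instance $(ca,cb)$ and every $m\leq k$;
\item $P(Y_u(k)\geq g^*)>P(Y_v(k)\geq g^*)$.
\end{enumerate}
\end{proposition}

To return to \iid\ risks, we let rare large losses play the role of the balls. Suppose that $\zeta$ is usually zero, and equals $1/w$ with probability $\eps w$ for each relevant weight $w$. If $S_\theta(\zeta)=1$ and only one summand is nonzero, then it is the $i$-th one with probability proportional to $\theta_i$. Moreover, its value $\zeta_i=1/\theta_i$ reveals the weight attached to it. The next result shows that such atoms are compatible with $\RR$, while the additive term for $(u,v)$ is kept arbitrarily small.

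\begin{proposition}\label{prop:level}
For every $\Delta>0$ there are a finite set $I\subset(0,\infty)$, a number $\gamma>0$ and, for all sufficiently small $\eps>0$, a random variable $\zeta\geq0$ with the following properties. The values $1/w$, $w\in I$, are called \emph{special}.
\begin{enumerate}
\item $P(\zeta>0)=O(\eps)$. Every coordinate $w$ of $u$ or $v$ belongs to $I$ and has $P(\zeta=1/w)=\eps w$.
\item $P(S_v(\zeta)>1)-P(S_u(\zeta)>1)\leq\eps\Delta$.
\item For each $(a,b)\in\RR$, one can couple two \iid\ samples $(\zeta_i)_{i\leq d(a)}$ and $(\zeta'_j)_{j\leq d(b)}$ from $\zeta$, and a variable $J\geq0$ with finitely many values, so that:
\begin{enumerate}
\item given $J=c>0$, exactly one $\zeta_i$ is nonzero, its index is $i$ with probability $a_i$, and its value is $1/(ca_i)$, which is special; the same holds for $(\zeta_j')$ and $b$;
\item on $\{J=0\}$, the difference $\sum_jb_j\zeta_j'-\sum_ia_i\zeta_i$ is nonnegative, and it is at least $\gamma$ if either sample contains a special value.
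\end{enumerate}
\end{enumerate}
\end{proposition}

We take $k$ independent variables $\zeta^{(1)},\ldots,\zeta^{(k)}$ of this type, called \emph{levels}, with parameters $I_l,\gamma_l,\eps_l$, and large constants $M_1,\ldots,M_k$. The separating risk is
\begin{equation}\label{eq:Z}
Z=\sum_{l=1}^kM_l\,\zeta^{(l)}+\sum_{w>0}\frac{Y_w(N_w)}{w},\qquad N_w=\#\{l:\ w\in I_l,\ \zeta^{(l)}=1/w\},
\end{equation}
where the $Y_w(N_w)$ are conditionally independent given the levels. The second sum has at most $k$ nonzero terms. The violation will occur at the threshold $g^*+M_1+\cdots+M_k$.

\section{Consequences for testing dominance}\label{sec:testing}

When several dominance relations are tested on the same data, as in the empirical study of \citet{lo}, the hypotheses are logically related. Procedures such as that of \citet{shaffer} gain power by excluding impossible configurations of true hypotheses. The first part of the next result identifies these configurations exactly. The second part is an impossibility statement in the spirit of \citet{bahadur}, which holds even when $\RR$ is known to be true.

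\begin{corollary}\label{cor:testing}\
\begin{enumerate}
\item Let $\mathcal H$ be a system and $\RR\subset\mathcal H$. There is a distribution for which the true relations in $\mathcal H$ are exactly those in $\RR$ if and only if no pair in $\mathcal H\setminus\RR$ is derivable from $\RR$.
\item Suppose that $|u|=|v|=1$ and that $(u,v)$ is not derivable from a system $\RR$. Consider a test, based on a fixed number of \iid\ observations, that rejects with probability at most $\alpha$ whenever $X$ satisfies $\RR$ and $S_u(X)\lst S_v(X)$ fails. Then it rejects with probability at most $\alpha$ for every $X$ satisfying $\RR$.
\end{enumerate}
\end{corollary}

Given $\RR$, therefore, a further relation either follows by substitution, or cannot be established by any test with nontrivial power unless more is assumed about the distribution. This does not affect tests that take dominance as the null hypothesis and seek evidence against it.

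\appendix

\section{Proofs}

Given $\RR$, $u$ and $v$, we fix an integer $\beta\geq2$ that bounds the number of coordinates of the vectors in $\RR$. We also fix $\rho\geq2$ such that all coordinates of $u$, $v$ and the vectors in $\RR$ lie in $[1/\rho,1]$.

\subsection{An additive encoding of substitutions}

A \emph{loose substitution} removes from a weight vector a nonempty part of $ca$, possibly all of it, and inserts the whole of $cb$, where $(ca,cb)$ is an instance. It never decreases the number of coordinates.

\begin{lemma}\label{lem:chains}
There is an integer $L_0\geq1$ such that every chain of loose substitutions that starts at $u$, and whose vectors have at most $d(v)$ coordinates, has fewer than $L_0$ steps.
\end{lemma}

\begin{proof}
If a step removes all of $ca$ and $d(a)=d(b)$, the inserted weights lie between the smallest and the largest removed weight. Every other step increases the number of coordinates, so there are fewer than $d(v)$ of them, and it inserts weights within a factor $\rho$ of a removed one. Hence all weights in the chain lie in $[\rho^{-d(v)},\rho^{d(v)}]$, and every step has $c\geq\rho^{-d(v)}$. The sum of the square roots of the coordinates is therefore bounded. Each step increases it by at least $\sqrt c\,(\sum_j\sqrt{b_j}-\sum_i\sqrt{a_i})$, which is bounded away from zero.
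\end{proof}

We now express derivability as an equation in an abelian group. The idea of representing a commutative semigroup by sums of sets goes back to \citet{trnkova}. The ordering argument in Lemma~\ref{lem:code} is the standard one for the state equation of an acyclic Petri net \citep{murata}.

Let $W_0$ be the set of coordinates of $u$. Let $W_{r+1}$ consist of $W_r$ and of the coordinates of $cb$, for all instances such that $ca$ has a coordinate in $W_r$. These sets are finite. An instance is \emph{active} if $ca$ has a coordinate in $W_{L_0}$, so there are finitely many active instances. Put
$$
L=d(u)(1+\beta+\cdots+\beta^{L_0})>L_0 .
$$
We introduce finitely many \emph{labels}, each with a \emph{rank} $r$:
\begin{itemize}
\item \emph{live} labels $e(w,r)$, for $0\leq r\leq L_0$ and $w\in W_r$;
\item \emph{dead} labels $e(r)$, for $L_0<r\leq L$. For these ranks we put $e(w,r)=e(r)$ for every $w>0$.
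\end{itemize}
We regard the labels as the basis of a free abelian group. A \emph{labelling} $x$ of $\theta$ gives each coordinate $\theta_i$ either no label or one label of the form $e(\theta_i,r)$. The sum of its labels is denoted by $\Sigma x$, and $x$ is \emph{live} if it uses at least one live label.

Let $(ca,cb)$ be an instance and let $x$ be a live labelling of $ca$, with largest rank $r$. The instance is then active. The \emph{successor} of $x$ is the labelling $x'$ of $cb$ that gives every coordinate $cb_j$ the label $e(cb_j,r+1)$ if $r<L$, and uses no labels if $r=L$. These labels exist by the definition of the sets $W_r$. Let $\mathcal T$ be the finite set of all differences $\Sigma x-\Sigma x'$ obtained in this way, and let $e^*=\sum_ie(u_i,0)$.

\begin{lemma}\label{lem:code}
If $e^*=\Sigma y+\tau_1+\cdots+\tau_n$, where $y$ is a labelling of $v$, $n\geq0$ and $\tau_h\in\mathcal T$, then $u\too v$.
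\end{lemma}

\begin{proof}
Write $\tau_h=\Sigma x_h-\Sigma x_h'$, so that
\begin{equation}\label{eq:balance}
e^*+\sum_h\Sigma x_h'=\Sigma y+\sum_h\Sigma x_h .
\end{equation}
Let $r_h$ be the largest rank in $x_h$, and $n_r=\#\{h:r_h=r\}$. Counting labels of each rank in \eqref{eq:balance} gives $n_0\leq d(u)$ and $n_{r+1}\leq\beta n_r$. The left-hand side thus has at most $d(u)\beta^r$ labels of rank $r$, and at most $L$ live labels. Every $x_h$ contains a live label, so $n\leq L$. If $n_L>0$, then $n_0,\ldots,n_L$ would all be positive, giving $n>L$. Hence $n_L=0$, and each $x_h'$ labels all the coordinates of its vector.

Reorder the terms so that $r_1\leq\cdots\leq r_n$, and put
$$
p_h=e^*-\tau_1-\cdots-\tau_h=\Sigma y+\tau_{h+1}+\cdots+\tau_n .
$$
We claim that $p_{h-1}-\Sigma x_h$ has nonnegative coefficients. A label of rank at most $r_h$ occurs in none of $x_h',\ldots,x_n'$, so the claim for that label follows from the second expression for $p_{h-1}$. A label of larger rank occurs in none of $x_1,\ldots,x_h$, so the claim follows from the first expression. Thus each $p_h$ is a multiset of labels, obtained from $p_{h-1}$ by removing those of $x_h$ and inserting those of $x_h'$. Its size never decreases, and $p_n=\Sigma y$ has size at most $d(v)$.

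By induction, all labels in $p_h$ have rank at most $h$. For $h\leq\min(n,L_0)$ they are therefore live, and their weights form a chain of loose substitutions starting at $u$. Lemma~\ref{lem:chains} gives $n<L_0$, so this chain includes all the steps. The total weight is unchanged by a step that removes all of $ca$, and is strictly increased by any other step. It starts at $1$ and ends at the total weight of the coordinates labelled by $y$, which is at most $1$. Hence every step is a substitution and $y$ labels all of $v$.
\end{proof}

\subsection{The two ingredients of the construction}

\begin{proof}[Proof of Proposition~\ref{prop:balls}]
\emph{Step 1: prices and values.} Give each dead label the price $1$, and each live label of rank $r$ the price $(\beta+1)^{L_0+1-r}$. Let $\nu(x)$ be the total price of a labelling. If $x$ contains a live label of rank $r$, its successor has at most $\beta$ labels, each of price at most $(\beta+1)^{L_0-r}$. Therefore
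\begin{equation}\label{eq:price}
\nu(x')+1\leq\nu(x).
\end{equation}
Let $k=d(u)(\beta+1)^{L_0+1}$. This is the price of the labelling $x^*$ of $u$ with $\Sigma x^*=e^*$.

List the labels in order of decreasing rank, and let $\pi$ be the homomorphism to $\mathbb Z$ that sends the $i$-th label to $K^i$, for an integer $K>\beta$. The labels of $x'$ precede those of $x$ in the list, so $\pi$ is positive on $\mathcal T$. By Lemma~\ref{lem:code}, the finitely many elements $e^*-\Sigma y-\tau_1-\cdots-\tau_n$, with $y$ a labelling of $v$ and $n\leq k$, are nonzero. Their images are nonzero polynomials in $K$, and we fix $K$ so that none of them vanishes. Put $g^*=\pi(e^*)$, and let $G$ be $\beta$ times the largest value of $\pi$ on a label. For parameters $\Lambda,\eta>0$ and integers $g\geq1$, put
$$
T_g=\Lambda\,\mathbb I_{\{g\in\pi(\mathcal T)\}}+\eta\,\mathbb I_{\{g\leq G\}} .
$$

\emph{Step 2: the variables.} Let $q>0$ be small. Consider a cell of weight $w$ containing $n\leq k$ balls, and colour each ball red or blue by a fair coin. Given the colours, make the following choices independently.
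\begin{itemize}
\item Each red ball receives the mark $g\geq1$ with probability $q^gT_g/(1+w)$, and otherwise the mark $0$.
\item The cell receives at most one label. Each label $e=e(w,r)$ whose price does not exceed the number of blue balls is chosen with probability $q^{\pi(e)}$.
\end{itemize}
For small $q$ these are valid probabilities, simultaneously for all $w$. Let $Y_w(n)$ be the sum of the marks, plus the value of $\pi$ on the label if there is one. Then $Y_w(0)=0$, and the variables have a common bound $B$. We shall choose $\Lambda$, then $\eta$, and then $q$.

In the experiment defining $Y_\theta(m)$, condition on the colours of the $m$ balls. The marks of the red balls are then \iid, independent of the labels, and equal to $g\geq1$ with probability $q^gT_g\lambda(\theta)$, where
$$
\lambda(\theta)=\frac1{|\theta|}\sum_i\frac{\theta_i}{1+\theta_i}.
$$
By strict concavity, $\lambda(ca)<\lambda(cb)$. Let $O_\theta$ be the number of cells containing a blue ball. Given the colours,
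\begin{equation}\label{eq:occupancy}
O_{ca}\lst O_{cb}.
\end{equation}
This is a result of \citet{wongyue}. To see it, consider a transfer between two cells, and condition on the balls falling elsewhere. If $j\geq1$ blue balls fall in the two cells, with relative probabilities $p$ and $1-p$, both are occupied with probability $1-p^j-(1-p)^j$. This does not decrease as $p$ moves towards $1/2$.

\emph{Step 3: instances that are not active.} Here $ca$ can only receive dead labels. Given the colours, the total value of the dead labels of any vector $\theta$ is a sum of $O_\theta$ \iid\ nonnegative variables, independent of $O_\theta$, whose law does not depend on $\theta$. By \eqref{eq:occupancy}, this total is stochastically larger for $cb$ than for $ca$. The same holds for the sum of the marks, and live labels can only increase $Y_{cb}(m)$. This proves the first assertion for these instances, for all values of the parameters.

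\emph{Step 4: active instances.} Fix $m\leq k$. For a labelling $x$ of $\theta$ and $n\geq0$, let
$$
\kappa_\theta(n,x)=E\left[\binom{R}{n}\,\mathbb I_{E_x}\right].
$$
Here $R$ is the number of red balls, and $E_x$ is the event that each cell labelled by $x$ has at least as many blue balls as the price of its label. Thus $\kappa_\theta(n,x)$ does not depend on $\Lambda,\eta,q$, and it is positive if and only if $n+\nu(x)\leq m$. Listing the nonzero marks and the labelling, we obtain, for $g\geq1$ and $q\to0$,
\begin{equation}\label{eq:expansion}
P(Y_\theta(m)=g)=q^gA_g(\theta)(1+O(q)),\qquad
A_g(\theta)=\sum\lambda(\theta)^n\kappa_\theta(n,x)\,T_{g_1}\cdots T_{g_n},
\end{equation}
where the sum is over $n\geq0$, labellings $x$ and integers $g_h\geq1$ with $\pi(\Sigma x)+g_1+\cdots+g_n=g$. Let $A_g^{\rm live}(\theta)$ be the part of this sum in which $x$ is live, and $A_g^+(\theta)$ the part in which $n\geq1$.

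Fix an active instance, and put $\sigma=1-\lambda(ca)/\lambda(cb)>0$. The sum of $\kappa_\theta(n,x)$, over the labellings that are not live and have a given value of $\pi(\Sigma x)$, equals $E[\binom Rn\varphi(O_\theta)]$. Here $\varphi(o)$ counts the ways to reach that value by putting at most one dead label on each of $o$ cells. Since $\varphi$ is nondecreasing, \eqref{eq:occupancy} shows that this sum is at least as large for $cb$ as for $ca$. Also, $\lambda(ca)^n\leq(1-\sigma)\lambda(cb)^n$ for $n\geq1$. Hence
\begin{equation}\label{eq:dead}
A_g(ca)-A_g^{\rm live}(ca)\leq A_g(cb)-\sigma A_g^+(cb).
\end{equation}

Next, take a nonzero term of $A_g^{\rm live}(ca)$. Replace $x$ by its successor $x'$, and append the mark $g_{n+1}=\pi(\Sigma x-\Sigma x')$. This gives a term of $A_g^+(cb)$ in which $T_{g_{n+1}}\geq\Lambda$ and, by \eqref{eq:price}, $\kappa_{cb}(n+1,x')>0$. The number of nonzero terms, and the factors $\lambda$ and $\kappa$, do not depend on $\Lambda$ or $\eta$. Therefore
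$$
A_g^{\rm live}(ca)\leq C_1\Lambda^{-1}A_g^+(cb),
$$
with $C_1$ independent of $\Lambda,\eta,g$ and $m$. Fix $\Lambda$ so that $C_1/\Lambda\leq\sigma/2$ for each of the finitely many active instances. Together with \eqref{eq:dead}, this gives
\begin{equation}\label{eq:gain}
A_g(cb)-A_g(ca)\geq\tfrac\sigma2A_g^+(cb).
\end{equation}
If $A_g(ca)>0$, then $A_g(cb)$ has a nonzero term. If this term has $n=0$, then $g\leq G$ and $m\geq1$, so the term with no labels and the single mark $g$ is nonzero as well, because $\eta>0$. In either case $A_g^+(cb)>0$. Thus, by \eqref{eq:gain},
\begin{equation}\label{eq:strict}
A_g(ca)>0\quad\Longrightarrow\quad A_g(cb)>A_g(ca).
\end{equation}

\emph{Step 5: choice of $\eta$ and $q$.} For $m=k$ we have $A_{g^*}(u)\geq\kappa_u(0,x^*)>0$. On the other hand, $A_{g^*}(v)$ is a polynomial in $\eta$ that vanishes at $\eta=0$, by the choice of $K$. Fix $\eta>0$ so that $A_{g^*}(v)<A_{g^*}(u)$. By \eqref{eq:expansion},
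$$
P(Y_\theta(m)\geq g)=q^g(A_g(\theta)+O(q)),
$$
so the second assertion holds for small $q$. Similarly, \eqref{eq:strict} gives
$$
P(Y_{ca}(m)\geq g)\leq P(Y_{cb}(m)\geq g)
$$
for small $q$, for the finitely many active instances, $m\leq k$ and $g\geq1$ with $A_g(ca)>0$. By \eqref{eq:expansion}, these $g$ are all the positive values taken by $Y_{ca}(m)$. The inequality therefore holds at every threshold, which completes the proof of the first assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
\emph{Step 1: the distribution.} Call the coordinates of $u$, $v$ and the vectors in $\RR$ \emph{generators}. Let $\ell(w)$ be the least number of generators and inverses of generators whose product is $w$, with $\ell(w)=\infty$ if there is no such product. For an integer $D\geq2$, put
$$
\chi(w)=\min\{1,(2-\ell(w)/D)_+\},\qquad I=\{w:\ell(w)<2D\},\qquad I'=\{w:\ell(w)\leq2D\}.
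$$
The sets $I\subset I'$ are finite and contained in $(0,\rho^{2D}]$, and $\chi$ vanishes outside $I$. For a generator $w$ and any $c>0$, we have $\chi(w)=1$ and $|\chi(cw)-\chi(c)|\leq1/D$, and $cw\in I$ implies $c\in I'$.

In this proof, let $\alpha=1-1/D$. For $(a,b)\in\RR$, strict concavity of $-w\log w$ gives
$$
\lim_{D\to\infty}D\Big(\sum_jb_j^\alpha-\sum_ia_i^\alpha\Big)=\sum_ia_i\log a_i-\sum_jb_j\log b_j>0.
$$
Moreover, $\sum_jv_j^\alpha-\sum_iu_i^\alpha\to0$. We can thus fix first $C>0$, and then $D$, so that, for all $(a,b)\in\RR$,
\begin{equation}\label{eq:CD}
C\Big(\sum_jb_j^\alpha-\sum_ia_i^\alpha\Big)\geq\frac{12\rho^2}{D},\qquad
C\Big(\sum_jv_j^\alpha-\sum_iu_i^\alpha\Big)<\Delta.
\end{equation}
Choose $\omega\in(0,1)$ so that the intervals $[c,(1+\omega)c]$, $c\in I'$, are disjoint. Let $\psi(r)=1-(r-1)/\omega$ for $1\leq r\leq1+\omega$, and $\psi(r)=0$ otherwise. Define
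$$
H_0(w)=\frac w\omega+Cw^\alpha,\qquad H(w)=H_0(w)+\sum_{z\in I}z\chi(z)\,\psi(w/z).
$$
The last sum jumps upwards by $z\chi(z)$ at each $z\in I$, and has slope at least $-1/\omega$ between jumps. So $H$ is increasing and right-continuous, with $H(0+)=0$. Also, $H(z-)=H_0(z)$ for $z\in I$, and $H=H_0$ on $[2\rho^{2D},\infty)$.

Put $W=2\rho^{2D+1}$. For $\eps<1/H(W)$, define the law of $\zeta\geq0$ by
$$
P(\zeta\geq1/w)=\eps H(\min(w,W)),\qquad w>0,
$$
so that $P(\zeta=0)=p:=1-\eps H(W)$. The first assertion is immediate. For $\theta\in\{u,v\}$,
$$
P(S_\theta(\zeta)>1)=\eps\sum_iH(\theta_i-)+O(\eps^2)=\eps\Big(\frac1\omega+C\sum_i\theta_i^\alpha\Big)+O(\eps^2),
$$
and the second assertion follows from \eqref{eq:CD}.

\emph{Step 2: the additive term.} Fix $(a,b)\in\RR$. For $c\in I'$ and $\theta\in\{a,b\}$, let
$$
\mu_\theta(c)=c\sum_i\theta_i\chi(c\theta_i),\qquad \mu(c)=c\,(\chi(c)-1/D)_+ .
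$$
Since $c\leq\rho^2c^\alpha$ on $I'$, we have
\begin{equation}\label{eq:mu}
0\leq\mu_\theta(c)-\mu(c)\leq2c/D\leq2\rho^2c^\alpha/D.
\end{equation}
For $t>0$, the change of variable $z=c\theta_i$ gives
$$
H[t\theta]=H_0[t\theta]+\sum_{c\in I'}\mu_\theta(c)\,\psi(t/c).
$$
At most one $c$ contributes to the sum, and it satisfies $c\leq t$. By \eqref{eq:CD} and \eqref{eq:mu},
\begin{equation}\label{eq:first}
H[tb]-H[ta]\geq10\rho^2t^\alpha/D.
\end{equation}

\emph{Step 3: matching the atoms.} Choose $\gamma\in(0,1/(2W))$ smaller than the distance between any two of the points $1/c$, $c\in I'$. For $\theta\in\{a,b\}$, take an \iid\ sample of size $d(\theta)$ from $\zeta$. The event that its $i$-th member equals $1/(c\theta_i)$, and all the others vanish, has probability
$$
\eps p^{d(\theta)-1}c\theta_i\chi(c\theta_i)\geq\eps p^{d(b)-1}\theta_i\mu(c).
$$
These events are disjoint as $i$ and $c\in I'$ vary. Using auxiliary randomisation, select in each of them a subevent whose probability is the right-hand side, and put $J_\theta=c$ on it. Put $J_\theta=0$ elsewhere. Then $J_a$ and $J_b$ have the same law, and the conditional laws given a positive value are those required in 3(a).

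Let $E_\theta$ be the event that $J_\theta=0$ and the sample contains a special value. Put
$$
U_a=S_a(\zeta)+\gamma\,\mathbb I_{E_a},\qquad U_b=S_b(\zeta)-\gamma\,\mathbb I_{E_b}.
$$
We show that $U_a\lst U_b$ for small $\eps$.

On $E_\theta$ we have $S_\theta(\zeta)\geq\rho^{-2D}$, hence $U_\theta\geq1/W$. So both variables are nonnegative, and $\{U_\theta<x\}=\{S_\theta(\zeta)<x\}$ for $0<x\leq1/W$. This event forces every member of the sample to lie in $[0,\rho/W)$. On that interval, the law of $\zeta$ agrees with the law of the variable $\zeta^0$ defined with $H_0$ in place of $H$. Since $H_0(\min(w,W))$ is concave, Theorem~\ref{thm:chen} applies to $\zeta^0$. It gives $P(U_a<x)\geq P(U_b<x)$ for $x\leq1/W$.

Now let $x>1/W$ and $t=1/x$, and note that $x-\gamma\geq x/2$. If $U_\theta\geq x$, some member of the sample is at least $x/2$. Since $H(w)/w^\alpha$ is bounded on $(0,W]$, the probability that this happens with two or more nonzero members is $O(\eps^2t^\alpha)$, uniformly in $x$. Considering the samples with exactly one nonzero member, we obtain, again uniformly in $x$,
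\begin{align*}
P(U_a\geq x)&=\eps H[ta]+\eps\sum_{c\in I':\ x-\gamma\leq1/c<x}(\mu_a(c)-\mu(c))+O(\eps^2t^\alpha),\\
P(U_b\geq x)&=\eps H[tb]-\eps\sum_{c\in I':\ x\leq1/c<x+\gamma}(\mu_b(c)-\mu(c))+O(\eps^2t^\alpha).
\end{align*}
Each sum has at most one term, for which $c\leq2t$. By \eqref{eq:mu}, each sum is at most $4\rho^2t^\alpha/D$. Therefore \eqref{eq:first} yields
$$
P(U_b\geq x)-P(U_a\geq x)\geq\eps t^\alpha\big(2\rho^2/D-O(\eps)\big)\geq0
$$
for all $x>1/W$, once $\eps$ is small enough.

\emph{Step 4: the coupling.} On $\{J_\theta=c\}$, $c>0$, we have $U_\theta=1/c$, and these events have the same probability for $a$ and $b$. Subtracting their contributions, we see that the law of $U_a$ given $J_a=0$ is dominated by that of $U_b$ given $J_b=0$. Take $J_a=J_b=J$. Given $J=0$, couple the two variables so that $U_a\leq U_b$. Then draw each sample from its conditional law given $(J_\theta,U_\theta)$. The inequality $U_a\leq U_b$ gives 3(b).
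\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{prop:separate}]
Take $k,B,g^*$ and $Y_w(n)$ from Proposition~\ref{prop:balls}, and define $Z$ by \eqref{eq:Z}. Let $\zeta_i^{(l)}$, $N_{i,w}$ and $Y_{i,w}$ refer to the $i$-th copy of $Z$. Writing $w=c\theta_i$, we have
\begin{equation}\label{eq:decomp}
S_\theta(Z)=\sum_{l=1}^kM_lS_\theta(\zeta^{(l)})+\sum_{c>0}\frac{F_\theta(c)}c,\qquad F_\theta(c)=\sum_iY_{i,c\theta_i}(N_{i,c\theta_i}).
\end{equation}

\emph{The system is satisfied.} We show that $Z$ satisfies $\RR$ whenever
\begin{equation}\label{eq:M}
M_l\gamma_l\geq\frac{2\beta^2B}{\min I_l},\qquad l=1,\ldots,k.
\end{equation}
Fix $(a,b)\in\RR$, and use the coupling of Proposition~\ref{prop:level} independently at each level. Condition on $J^{(1)},\ldots,J^{(k)}$, and on both samples at the levels with $J^{(l)}=0$. This determines all the differences $S_b(\zeta^{(l)})-S_a(\zeta^{(l)})$, which are nonnegative.

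Say that level $l$ \emph{spoils} the scale $c$ if $J^{(l)}=0$ and, for some $\theta\in\{a,b\}$ and some $i$, the $i$-th member of the sample for $\theta$ at that level is special and equals $1/(c\theta_i)$. A level spoils at most $2\beta$ scales, all of them at least $\min I_l$. Their total contribution to the second sum in \eqref{eq:decomp}, for $\theta=a$, is at most $2\beta^2B/\min I_l$. If level $l$ spoils any scale, then $S_b(\zeta^{(l)})-S_a(\zeta^{(l)})\geq\gamma_l$. By \eqref{eq:M}, the gain in the first sum of \eqref{eq:decomp} covers all the spoiled scales. Their contribution for $\theta=b$ is nonnegative.

If $c$ is not spoiled, the counts $N_{i,c\theta_i}$ come only from the levels with $J^{(l)}=c$. Let $m_c\leq k$ be the number of these levels. By property 3(a), the counts are conditionally multinomial, with $m_c$ trials and probabilities $\theta_i$. So $F_\theta(c)$ is conditionally distributed as $Y_{c\theta}(m_c)$. Different unspoiled scales use different levels and different variables $Y_{i,w}$, so the corresponding $F_\theta(c)$ are conditionally independent. By Proposition~\ref{prop:balls}, the total contribution of the unspoiled scales is conditionally stochastically larger for $b$ than for $a$. Removing the conditioning gives $S_a(Z)\lst S_b(Z)$.

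\emph{The relation between $u$ and $v$ fails.} We choose the levels one at a time. For $\theta\in\{u,v\}$ and $0\leq l\leq k$, define $V_\theta^{(l)}$ by the right-hand side of \eqref{eq:decomp}, modified as follows. The levels $l+1,\ldots,k$ are deleted. In their place, $k-l$ balls are thrown independently into the cells, with probabilities $\theta_i$, and each ball in cell $i$ adds one to $N_{i,\theta_i}$. Then $V_\theta^{(l)}$ involves only the parameters of the first $l$ levels, $V_\theta^{(0)}$ is distributed as $Y_\theta(k)$, and $V_\theta^{(k)}=S_\theta(Z)$. Put
$$
x_l=g^*+M_1+\cdots+M_l,\qquad \Delta_l=P(V_u^{(l)}\geq x_l)-P(V_v^{(l)}\geq x_l).
$$
Proposition~\ref{prop:balls} gives $\Delta_0>0$.

Suppose that the first $l-1$ levels have been chosen, with $\Delta_{l-1}>0$. Take $\zeta^{(l)}$ from Proposition~\ref{prop:level}, with $\Delta=\Delta_{l-1}/2$. Write $V_\theta^{(l)}=M_lS_\theta(\zeta^{(l)})+Q_\theta$, where $Q_\theta$ is finite and does not depend on $M_l$. By dominated convergence,
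$$
\lim_{M_l\to\infty}P(V_\theta^{(l)}\geq x_l)=P\big(S_\theta(\zeta^{(l)})>1\big)+P\big(S_\theta(\zeta^{(l)})=1,\ Q_\theta\geq x_{l-1}\big).
$$
Up to an event of probability $O(\eps_l^2)$, the equality $S_\theta(\zeta^{(l)})=1$ means that $\zeta_i^{(l)}=1/\theta_i$ for one index $i$, and that the other members vanish. For each $i$, this has probability $\eps_l\theta_i+O(\eps_l^2)$. Given this event, $Q_\theta$ has the law of $V_\theta^{(l-1)}$ conditional on its first ball falling in cell $i$. Summing over $i$, we get
$$
P\big(S_\theta(\zeta^{(l)})=1,\ Q_\theta\geq x_{l-1}\big)=\eps_l\,P(V_\theta^{(l-1)}\geq x_{l-1})+O(\eps_l^2).
$$
The second assertion of Proposition~\ref{prop:level} now gives
$$
\lim_{M_l\to\infty}\Delta_l\geq\tfrac12\eps_l\Delta_{l-1}-O(\eps_l^2).
$$
Choose $\eps_l$ so small that this limit is positive and $P(\zeta^{(l)}>0)<\delta/k$. Then choose $M_l$ so large that $\Delta_l>0$ and \eqref{eq:M} holds.

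After $k$ steps, $P(S_u(Z)\geq x_k)>P(S_v(Z)\geq x_k)$. Finally, $Z=0$ when all the levels vanish, so $P(Z>0)<\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
List the pairs in $\mathcal W^2$ that are not derivable as $(u^n,v^n)$, $n=1,2,\ldots$; the list may be finite or empty. Starting from $X^{(0)}=X_0$, put $X^{(n)}=X^{(n-1)}+K_nZ_n$. Here $K_n>0$, and $Z_n$ is independent of the previous variables and is given by Proposition~\ref{prop:separate} for $(u^n,v^n)$, with $P(Z_n>0)<\delta_n$. Each $X^{(n)}$ satisfies $\RR$.

As $K_n\to\infty$, $X^{(n)}/K_n$ converges to $Z_n$. Since dominance is preserved by scaling and weak limits, we can fix $K_n$ and a threshold $y_n$ such that
$$
m_n:=P(S_{u^n}(X^{(n)})\geq y_n)-P(S_{v^n}(X^{(n)})\geq y_n)>0.
$$
At step $n$ we use
$$
\delta_n=2^{-n}\min\Big(\{\delta\}\cup\Big\{\frac{m_h}{d(u^h)+d(v^h)}:\ h<n\Big\}\Big).
$$
By the Borel--Cantelli lemma, $Z=\sum_nK_nZ_n$ is almost surely finite, and $P(Z>0)<\delta$. The limit $X=X_0+Z$ satisfies $\RR$, so all derivable relations hold by \eqref{eq:sound}. For each $h$, we have $P(X\neq X^{(h)})<m_h/(d(u^h)+d(v^h))$. Replacing $X^{(h)}$ by $X$ therefore changes the difference defining $m_h$ by less than $m_h$, and $S_{u^h}(X)\lst S_{v^h}(X)$ fails.
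\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
The third statement implies the first by \eqref{eq:sound}, and the first implies the second. The second implies the third by Theorem~\ref{thm:main}, with $X_0$ Pareto with shape parameter one. Every weight vector admits finitely many substitutions, and these never decrease the number of coordinates. By Lemma~\ref{lem:chains}, the search through all vectors reachable from $u$ with at most $d(v)$ coordinates terminates. For rational weights, it can be carried out in exact arithmetic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:means}]
Let $\langle s\rangle$ be the vector with $s$ coordinates equal to $1/s$. For $f(w)=w^{1-z}$ we have $f[c\langle s\rangle]=c^{1-z}s^z$. Adding the increments of $f[\cdot]$ along a chain of substitutions from $\langle s\rangle$ to $\langle t\rangle$ gives \eqref{eq:dirichlet}.

Conversely, the functions $z\mapsto w^{1-z}$, $w>0$, are linearly independent. So \eqref{eq:dirichlet} gives the equality of multisets
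$$
\langle s\rangle\cup\bigcup_hc_h\langle t_h\rangle=\langle t\rangle\cup\bigcup_hc_h\langle s_h\rangle .
$$
Starting from $\langle s\rangle$, replace $c_h\langle s_h\rangle$ by $c_h\langle t_h\rangle$, in order of decreasing $c_h/s_h$. Each step inserts weights strictly smaller than those it removes. Hence all copies of a given weight are inserted before any is removed, and the displayed equality shows that enough copies are available. The chain ends at $\langle t\rangle$.

Thus \eqref{eq:dirichlet} is equivalent to derivability. The first assertion follows from Corollary~\ref{cor:complete}, and the second from \eqref{eq:sound} and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:semigroup}]
The pair $(n+n',2n+2n')$ is derived from $(n,2n)$ and $(n',2n')$ by two substitutions, so closure under addition is necessary. Conversely, a set $\mathcal A$ of positive integers closed under addition is finitely generated: if it is nonempty, take its smallest element in each residue class modulo $\min\mathcal A$ that it meets. Let $\RR$ consist of the pairs $(g,2g)$, with $g$ among these generators. Every substitution halves a group of $g$ equal weights. In a chain from $\langle n\rangle$ to $\langle2n\rangle$, each original weight must be halved exactly once, so such a chain exists if and only if $n\in\mathcal A$. Theorem~\ref{thm:main} gives the first assertion.

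For the second, all weights reachable from $\langle1\rangle$ belong to the multiplicative group generated by the coordinates of the vectors in $\RR$. This group has finite rank, so it contains $1/p$ for only finitely many primes $p$. Apply Theorem~\ref{thm:main} again, with $X_0$ Pareto with shape parameter one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:testing}]
The first assertion follows from \eqref{eq:sound} and Theorem~\ref{thm:main}. For the second, let $X_0$ satisfy $\RR$, and take $X$ from Theorem~\ref{thm:main}, with $\mathcal W=\{u,v\}$. Samples of size $n$ from $X_0$ and from $X$ can be coupled to agree with probability at least $1-n\delta$. The rejection probability under $X_0$ is therefore at most $\alpha+n\delta$, and $\delta$ is arbitrary.
\end{proof}

\end{document}
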